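# The Limits of Super Risk Averse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is super risk averse if it is expected to make the payoff distribution safer whenever the actions are completely ordered by second order stochastic dominance. We determine how far the restriction to complete orders can be relaxed, for finitely many actions with bounded payoffs and a common mean. Suppose the actions follow a partial order, in an arrangement unknown to the learner. A rule that responds to risk can keep the guarantee if and only if the upper sets of the order are positively correlated under the uniform distribution, as in every distributive lattice. We then allow arbitrary memory and require that the safest actions be learned in completely ordered environments. We give a sharp lower bound on the worst fall in a risk averse evaluator's expected utility, relative to her utility gap between the best and worst actions. The bound is positive for every order that is not complete. We also show that super risk aversion coincides with monotonic risk aversion.

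## 1 Introduction

One distribution is safer than another with the same mean if every risk averse expected utility maximizer prefers it. Oyarzun and Sarin (2005) apply this test to learning. They call a learning rule *super risk averse* if the payoff distribution it is expected to produce tomorrow is at least as safe as today's, provided that every two actions can be ranked by safety. The proviso is demanding. Insuring one's house and insuring one's car both reduce risk, but the two actions usually cannot be ranked against each other. When can learning please every risk averter without a complete ranking?

Oyarzun and Sarin observe that the proviso cannot simply be dropped. With two actions, or with continuous rules, asking for improvement in all environments leaves only rules that ignore risk. We study the cases in between. Payoffs are bounded and all actions have the same mean. The actions are known to be ranked at least as finely as some partial order $P$, but the learner does not know which action occupies which position.

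We begin by closing a gap in the case of complete orders. Oyarzun and Sarin give necessary conditions for super risk aversion, and a stronger sufficient condition, *monotonic risk aversion*, under which the safest actions are expected to gain probability. We show that the sufficient condition is also necessary.

Next, we find all orders to which their guarantee can be extended. A rule that responds to risk can keep the guarantee on $P$ if and only if any two upper sets of $P$ are positively correlated under the uniform distribution. One explicit rule works for all such orders, which include every distributive lattice.

Our main result concerns learners with arbitrary memory. We ask only that they be *consistent*, meaning that they eventually choose the safest actions in completely ordered environments. Consider the largest fall, between two periods, in the expected utility of a risk averse evaluator. Measure it as a fraction of her utility gap between the best and the worst action. We show that the worst such fall is at least

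$$
\max\left\{\frac{|S\cap T'|}{|T'|}-\frac{|S\cap T|}{|T|}\;:\;S,T,T'\text{ upper sets of }P,\ \emptyset\ne T\subseteq T'\right\}.
$$

For every $\varepsilon>0$ we construct a single learner that comes within $\varepsilon$ of this bound for all $P$. For falls below the *initial* expected utility the bound is the same expression with $T'=P$, and our learner attains it exactly.

The two bounds separate two natural demands. A consistent learner can promise every risk averter that she will never be worse off than at the start exactly on the positively correlated orders. It can promise that she will never be worse off than yesterday only on complete orders. The losses can be large. Suppose there are 100 actions and it is known only that one of them is safer than all the rest. Then, for every consistent learner, the worst fall below initial expected utility is at least 81 percent of the utility gap.

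Our last result does not use partial orders. Suppose a consistent learner is super risk averse after every history. Then any environment in which it always improves must satisfy a nontrivial linear equation for each unranked pair of actions. We also exhibit a family of maximal domains of this form.

The analysis of expected one-period improvement follows Börgers, Morales and Sarin (2004), who rank actions by expected payoff. In their setting absolute expediency, the counterpart of super risk aversion, is weaker than monotonicity, and it is characterized by Oyarzun (2014). The published version of the risk paper (Oyarzun and Sarin (2013)) and Oyarzun and Ruf (2014) give sufficient conditions for convergence to optimal actions. Haupt and Narayanan (2024) study the limiting risk attitudes of particular bandit algorithms. We ask what must be lost on the way to the limit. Bousquet et al. (2022) show that any classification algorithm can be modified so that its expected error never rises with the sample size. Our lower bound shows that the corresponding statement fails for partially ordered actions when all risk averse evaluators must agree. To our knowledge, partially ordered environments have not been characterized in this literature.

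Section 2 sets out the model. Section 3 treats a single period and Section 4 treats the long run. Section 5 works through examples, and Section 6 concludes. The Appendix contains a convergence argument.

## 2 Framework

There is a finite set $A$ of $n\ge2$ actions, and payoffs lie in $[0,1]$. An *environment* $F=(F_a)_{a\in A}$ is a list of payoff distributions with a common mean. We write $F_a\succeq F_b$ if $\int w\,dF_a\ge\int w\,dF_b$ for every concave $w:[0,1]\to\mathbb R$. An environment is *completely ordered* if every two of its distributions are comparable under $\succeq$. The set of safest actions is $A^*=\{a:F_a\succeq F_b\text{ for all }b\}$.

Given functions $w$ and $u$, we abbreviate $W_a=\int w\,dF_a$ and $U_a=\int u\,dF_a$. The point mass at $x$ is $\delta_x$. A *contraction* is a finite signed measure $\mu$ with $\int w\,d\mu\ge0$ for all concave $w$. If $u$ is continuous and strictly concave, then $F_a\succeq F_b$ and $F_a\neq F_b$ imply $U_a>U_b$. This standard fact follows from Jensen's inequality, because $F_b$ is obtained from $F_a$ by adding noise with conditional mean zero (Strassen (1965)).

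Today's behavior is a strictly positive vector $\sigma\in\Delta(A)$. A *learning rule* $L$ gives tomorrow's behavior $L_{(a,x)}\in\Delta(A)$ as a Borel function of the chosen action $a$ and its payoff $x$. The expected change in the probability of $a$ is

$$
f(a)=\sum_b\sigma_b\int L_{(b,x)}(a)\,dF_b(x)-\sigma_a ,
$$

and $f(S)=\sum_{a\in S}f(a)$.

**Definition 1** *A learning rule* improves *in $F$ if $\sum_af(a)W_a\ge0$ for every concave $w$. It is* super risk averse *if it improves in every completely ordered environment. It is* monotonically risk averse *if $f(A^*)\ge0$ in every environment. It is* responsive *if $f\ne0$ in some environment.*

Improvement is the statement $\sum_a(\sigma_a+f(a))F_a\succeq\sum_a\sigma_aF_a$. Since means are equal, a responsive rule is one that reacts to risk.

For $a\ne b$ put $g_{ab}(x)=\sigma_a\left(\sigma_b-L_{(a,x)}(b)\right)$. Because probabilities sum to one,

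$$
f(a)=\sum_{b\ne a}\left(\int g_{ab}\,dF_a-\int g_{ba}\,dF_b\right). \tag{1}
$$

Call $L$ *balanced* if $\sum_{b\ne a}g_{ab}=\sum_{b\ne a}g_{ba}$ for all $a$. For a balanced rule,

$$
f(a)=\sum_{b\ne a}\int g_{ba}\,d(F_a-F_b). \tag{2}
$$

In this notation, Proposition 6 of Oyarzun and Sarin (2005) says that *a rule is monotonically risk averse if and only if it is balanced and every $g_{ab}$ is concave.*

Let $P$ be a partially ordered set with $n$ elements. A subset $S$ is an *upper set* if $j\in S$ and $i\ge j$ imply $i\in S$.

**Definition 2** *The class $\mathcal E(P)$ consists of the environments for which some bijection $\phi:A\to P$ satisfies $\phi(a)\ge\phi(b)\Rightarrow F_a\succeq F_b$. The order $P$ is* positively correlated *if $n|S\cap T|\ge|S||T|$ for all upper sets $S,T$.*

Every partial order extends to a complete one, so $\mathcal E(P)$ contains all completely ordered environments. When $P$ is complete it contains no others.

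## 3 Improving Learning Rules

The following lemma uses two changes in risk. One is large and drives learning, but the evaluator is indifferent to it. The other is too small to affect learning, but it determines the evaluator's ranking of the actions. For $S,T\subseteq A$ define

$$
g_{S,T}=\sum_{a\in S}\sum_{b\ne a}\left(1_T(a)-1_T(b)\right)g_{ba}.
$$

**Lemma 1** *Let $S,T\subseteq A$. Suppose $L$ is balanced and improves in every environment of the form*

$$
F_c=H+1_T(c)\mu+1_S(c)\nu,\qquad c\in A, \tag{3}
$$

*where $H$ is a distribution and $\mu,\nu$ are contractions. Then $g_{S,T}$ is concave.*

**Proof.** Take $y'<y''$ with $[y',y'']\ne[0,1]$, and let $y=\lambda y'+(1-\lambda)y''$ with $\lambda\in(0,1)$. Choose $z\in\{y',y''\}\cap(0,1)$ and put

$$
\mu_0=\delta_y-\lambda\delta_{y'}-(1-\lambda)\delta_{y''},\qquad \nu_0=\delta_z-(1-z)\delta_0-z\delta_1 .
$$

The function $w(x)=\min\{x,z\}$ is affine on $[y',y'']$. Thus $\int w\,d\mu_0=0$, while $\int w\,d\nu_0=z(1-z)>0$.

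Let $H$ be uniform on the set $\{0,y',y'',1\}$. With $\mu=\mu_0/8$ and $\nu=\eta\nu_0/8$, formula (3) defines an environment for each $\eta\in(0,1]$. In it,

$$
\sum_cf(c)W_c=\frac{\eta z(1-z)}8\,f(S),
$$

so improvement gives $f(S)\ge0$. By (2),

$$
8f(S)=\int g_{S,T}\,d\mu_0+\eta\int g_{S,S}\,d\nu_0 .
$$

Letting $\eta\to0$ yields $\int g_{S,T}\,d\mu_0\ge0$. Hence $g_{S,T}$ is concave on the overlapping intervals $[0,2/3]$ and $[1/3,1]$, and therefore on $[0,1]$. ■

**Proposition 1** *A learning rule is super risk averse if and only if it is monotonically risk averse.*

**Proof.** The "if" part is due to Oyarzun and Sarin (2005), and we include a short argument. Number the actions so that $F_1\succeq\dots\succeq F_n$, and let $T_k=\{1,\dots,k\}$. By (1), concavity and balance,

$$
f(T_k)=\sum_{a\le k<b}\left(\int g_{ab}\,dF_a-\int g_{ba}\,dF_b\right)\ge\int\sum_{a\le k<b}(g_{ab}-g_{ba})\,dF_k=0 .
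$$

Thus $\sum_af(a)W_a=\sum_{k<n}f(T_k)(W_k-W_{k+1})\ge0$ for concave $w$.

Conversely, let $L$ be super risk averse. We first obtain balance, as in their Lemmas 1 and 2. Let $H$ be a distribution not concentrated on $\{0,1\}$, and let $H'$ be the distribution on $\{0,1\}$ with the same mean. Give action $a$ the distribution $(1-\eta)H+\eta H'$, and give all other actions $H$. Improvement for $w(x)=-x^2$ implies $f(a)\le0$.

Letting $\eta\to0$, we find that $f(a)\le0$ for every $a$ when all actions have distribution $H$. These numbers sum to zero, so they all vanish. Applying (1) with $H=\delta_{1/2}$ and with $H=(\delta_{1/2}+\delta_x)/2$ gives balance at every $x$.

Now fix $a\ne b$, and take $S=\{a\}$ and $T=A\setminus\{b\}$. Since $S\subseteq T$, the environments (3) are completely ordered. Here $g_{S,T}=g_{ba}$, which is therefore concave by Lemma 1. ■

The next result identifies the orders to which the guarantee can be extended.

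**Proposition 2** *Fix a strictly positive $\sigma$. There is a responsive rule that improves in every environment in $\mathcal E(P)$ if and only if $P$ is positively correlated. A single rule works for all positively correlated $P$, namely*

$$
L_{(a,x)}(a)=\sigma_a+(n-1)\frac{\gamma u(x)}{\sigma_a},\qquad L_{(a,x)}(b)=\sigma_b-\frac{\gamma u(x)}{\sigma_a}\quad(b\ne a), \tag{4}
$$

*where $u(x)=\sqrt x$ and $0<\gamma<\min_a\sigma_a^2$.*

**Proof.** Necessity:

Suppose $L$ is responsive and improves on $\mathcal E(P)$. By Proposition 1 it is balanced and every $g_{ab}$ is concave. If all of them were affine, (2) would give $f=0$ in every environment. Hence $G=\sum_{a\ne b}g_{ab}$ is concave and not affine.

Let $S,T$ be upper sets of $P$. For every bijection $\phi:A\to P$, the environments (3) built from $\phi^{-1}S$ and $\phi^{-1}T$ belong to $\mathcal E(P)$. By Lemma 1, $g_{\phi^{-1}S,\phi^{-1}T}$ is concave. When we sum these functions over $\phi$, each $g_{ba}$ receives the coefficient

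$$
(n-2)!\sum_{i\in S}\sum_{j\ne i}\left(1_T(i)-1_T(j)\right)=(n-2)!\left(n|S\cap T|-|S||T|\right).
$$

So this multiple of $G$ is concave, and the coefficient must be nonnegative.

Sufficiency:

The bound on $\gamma$ makes (4) a learning rule. It has $g_{ab}=\gamma u$ for all $a\neq b$, so $f(a)=\gamma\sum_b(U_a-U_b)$ and the rule is responsive. Moreover,

$$
\sum_af(a)W_a=\gamma\Big(n\sum_aU_aW_a-\sum_aU_a\sum_aW_a\Big).
$$

Let $F\in\mathcal E(P)$ and identify $A$ with $P$ through $\phi$. Both $U$ and $W$ are nondecreasing on $P$. Each is therefore a constant plus a nonnegative combination of indicators of upper sets. The expression in parentheses is bilinear, vanishes when either argument is constant, and equals $n|S\cap T|-|S||T|\ge0$ at $(1_S,1_T)$. ■

The FKG inequality (Fortuin, Kasteleyn and Ginibre (1971)) implies that nondecreasing functions on a finite distributive lattice have nonnegative covariance under the uniform distribution. Every such lattice is therefore covered by Proposition 2. The expected motion of (4) is that of the projection dynamic of evolutionary game theory (see Lahkar and Sandholm (2008)).

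## 4 Two Limits on Long Run Improvement

Rule (4) must slow down as soon as any one action becomes rare. We now ask what is possible for a learner who is required to find the safest actions eventually.

A *learning process* assigns a strictly positive behavior $\sigma(h)$ to each finite history $h$ of actions and payoffs, in a Borel manner. Payoffs are drawn independently from a fixed environment. Private randomization is covered, since one can take $\sigma(h)$ to be the conditional distribution of the next action given $h$.

Let $p_t(a;F)$ be the unconditional probability of choosing $a$ in period $t$. An evaluator with utility $w$ has expected utility

$$
v_t=\sum_ap_t(a;F)W_a
$$

in period $t$. Her *utility gap* is $R=\max_aW_a-\min_aW_a$.

**Definition 3** *A process is* consistent *if $p_t(A^*;F)\to1$ in every completely ordered environment. Its* setback *on $P$ is the supremum of $(v_s-v_t)/R$ over $F\in\mathcal E(P)$, concave $w$ with $R>0$, and periods $s\le t$. Its* shortfall *on $P$ is the same supremum with $s=1$.*

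Dividing by $R$ makes these quantities independent of the units of utility. Define

$$
d(P)=\max_{S,\ \emptyset\ne T\subseteq T'}\left(\frac{|S\cap T'|}{|T'|}-\frac{|S\cap T|}{|T|}\right),\qquad
d_0(P)=\max_{S,\ T\ne\emptyset}\left(\frac{|S|}{n}-\frac{|S\cap T|}{|T|}\right),
$$

where $S,T,T'$ range over the upper sets of $P$.

**Proposition 3** *(i) Every consistent process has setback at least $d(P)$ and shortfall at least $d_0(P)$ on $P$.*

*(ii) For every $\varepsilon>0$ there is a consistent process which, for all orders $P$ on $n$ elements simultaneously, has setback at most $d(P)+\varepsilon$ and shortfall exactly $d_0(P)$.*

The idea of (i) is to make the actions in $T'$ almost identical and safer than the rest, with those in $T$ slightly the safest. A consistent learner first moves to $T'$ and only later to $T$. An evaluator who cares only about membership in $S$ can lose from the second move.

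**Proof of (i).** Fix upper sets $S$ and $\emptyset\ne T\subseteq T'$. We may assume $S\ne\emptyset,P$, since otherwise the bound to be proved is zero. Let $H$ be uniform on $\{0,\frac14,\frac12,\frac34,1\}$ and put

$$
\mu=\delta_{1/4}-\tfrac12\delta_0-\tfrac12\delta_{1/2},\qquad \nu=\delta_{3/4}-\tfrac12\delta_{1/2}-\tfrac12\delta_1 .
$$

For $\alpha,\eta\in[0,1]$ and $i\in P$, define the probability distribution

$$
H_i=H+\tfrac1{10}\Big[\big(1_{T'}(i)+\alpha1_T(i)\big)\mu+\eta1_S(i)\nu\Big].
$$

Each bijection $\phi:A\to P$ gives an environment $F^\phi=(H_{\phi(a)})_{a\in A}$ in $\mathcal E(P)$. Let

$$
\bar p_t(i;\alpha,\eta)=\frac1{n!}\sum_\phi p_t\left(\phi^{-1}(i);F^\phi\right).
$$

For fixed $t$ this is a polynomial in $(\alpha,\eta)$, because only finitely many histories are involved. If $H_i=H_j$, then composing $\phi$ with the transposition of $i$ and $j$ leaves $F^\phi$ unchanged, so $\bar p_t(i;\alpha,\eta)=\bar p_t(j;\alpha,\eta)$.

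When $\eta=0$ the environments are completely ordered. The safest positions form the set $T'$ if $\alpha=0$ and the set $T$ if $\alpha>0$. Consistency and the symmetry just noted give

$$
\lim_{t\to\infty}\bar p_t(S;0,0)=\frac{|S\cap T'|}{|T'|},\qquad
\lim_{t\to\infty}\bar p_t(S;\alpha,0)=\frac{|S\cap T|}{|T|}\quad(\alpha>0).
$$

Fix $\zeta>0$ and make the following choices in order.

1. Choose $s$ with $\bar p_s(S;0,0)>|S\cap T'|/|T'|-\zeta$.
2. Choose $\alpha>0$ so small that this inequality holds at $(\alpha,0)$.
3. Choose $t>s$ with $\bar p_t(S;\alpha,0)<|S\cap T|/|T|+\zeta$.
4. Choose $\eta>0$ so small that both inequalities hold at $(\alpha,\eta)$.

Since $\bar p$ is an average, some $\phi$ then satisfies

$$
p_s(\phi^{-1}S;F^\phi)-p_t(\phi^{-1}S;F^\phi)>\frac{|S\cap T'|}{|T'|}-\frac{|S\cap T|}{|T|}-2\zeta . \tag{5}
$$

Take $w(x)=\min\{x,3/4\}$. Then $\int w\,d\mu=0$ and $\int w\,d\nu=1/8$, so

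$$
\int w\,dH_i=\int w\,dH+\frac{\eta}{80}1_S(i).
$$

The left side of (5) is therefore $(v_s-v_t)/R$. Letting $\zeta\to0$ proves the bound on the setback.

For the shortfall take $T'=P$. First-period behavior does not depend on the environment, so $\bar p_1(S;\alpha,\eta)=|S|/n$. We may thus choose $s=1$ in the first step. ■

The process for (ii) imitates a learner who chooses uniformly from a shrinking upper set. Number the actions $1,\dots,n$, and let $e_k$ be the uniform distribution on $T_k=\{1,\dots,k\}$. A probability vector with $q_1\ge\dots\ge q_n$ can be written as $q=E[e_K]$, where $\Pr(K=k)=k(q_k-q_{k+1})$ and $q_{n+1}=0$. We call the random variable $K$ the *cutoff* of $q$. Logit choice is given by

$$
q_a(\beta,U)=\frac{e^{\beta U_a}}{\sum_be^{\beta U_b}}.
$$

**Lemma 2** *If $U_1\ge\dots\ge U_n$, the cutoff of $q(\beta,U)$ is stochastically nonincreasing in $\beta\ge0$.*

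**Proof.** For $k<n$ we have $\Pr(K\le k)=\sum_{i\le k}(q_i-q_{k+1})=N/(N+D)$, where

$$
N=\sum_{i\le k}\left(e^{\beta(U_i-U_{k+1})}-1\right),\qquad D=k+\sum_{i>k}e^{\beta(U_i-U_{k+1})}.
$$

Here $N$ is nonnegative and nondecreasing in $\beta$, while $D$ is positive and nonincreasing. ■

The construction borrows two familiar devices. One converts payoffs into coin flips, as in Agrawal and Goyal (2012). The other is a pairwise exchange argument from the theory of ranking procedures (see Eaton (1967)).

**Proof of Proposition 3(ii).** Let $u(x)=\sqrt x$. In period $t$ the learner *explores* with probability $1/t$, independently of the past. When it explores, it picks an action uniformly and observes the payoff $x$. It then records a success for that action with probability $u(x)$, and a failure otherwise.

Let $m_t$ be the smallest number of records held by any action before period $t$. Let $Z_a$ count the successes among the first $m_t$ records of $a$. When the learner does not explore, it chooses according to

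$$
q\big(\beta(m_t),Z/m_t\big),\qquad \beta(m)=\frac\varepsilon n\,m^{1/4},
$$

or uniformly if $m_t=0$.

The sequence $m_t$ is nondecreasing, and it tends to infinity almost surely by the Borel–Cantelli lemma. The exploration schedule does not depend on payoffs. Hence, given $m_t=m$, the $Z_a$ are independent binomial variables with parameters $(m,U_a)$.

*Approximation.* Put $B_t=0$ if period $t$ is an exploration period, and $B_t=\beta(m_t)$ otherwise. The decision to explore is independent of $m_t$ and its probability falls with $t$. So $B_t$ is stochastically nondecreasing in $t$ and tends to infinity in probability. Let $\tilde p_t=E[q(B_t,U)]$.

Differentiating along a segment gives

$$
\|q(\beta,U')-q(\beta,U)\|_1\le2\beta\max_a|U'_a-U_a|.
$$

Given $m_t=m\ge1$, we also have $E\max_a|Z_a/m-U_a|\le n/(2\sqrt m)$. Consequently

$$
\|p_t-\tilde p_t\|_1\le\varepsilon\,E\left[\max\{m_t,1\}^{-1/4}\right]. \tag{6}
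$$

The right side is at most $\varepsilon$ and tends to zero. In a completely ordered environment the maximizers of $U$ are exactly the members of $A^*$. Thus $\tilde p_t(A^*)\to1$ and the process is consistent.

*Setback.* Let $F\in\mathcal E(P)$ and identify $A$ with $P$. Number the actions in decreasing order of $U$, breaking ties in decreasing order of a fixed complete extension of $P$. Every $T_k$ is then an upper set. For concave $w$ the sets $\{a:W_a>r\}$ are also upper sets, and

$$
W=\min W+\int_{\min W}^{\max W}1_{\{W>r\}}\,dr.
$$

The definitions of $d$ and $d_0$ now give

$$
(e_{k'}-e_k)\cdot W\le d(P)R\quad(k\le k'),\qquad (e_n-e_k)\cdot W\le d_0(P)R . \tag{7}
$$

Let $s\le t$. By Lemma 2 and the stochastic monotonicity of $B_t$, the cutoffs $K'$ of $\tilde p_s$ and $K$ of $\tilde p_t$ can be coupled so that $K\le K'$. Then (7) gives $(\tilde p_s-\tilde p_t)\cdot W\le d(P)R$. By (6), replacing $\tilde p$ with $p$ changes each of the two expected utilities by at most $\varepsilon R/2$. The setback is thus at most $d(P)+\varepsilon$.

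*Shortfall.* We claim that $U_a\ge U_b$ implies $p_t(a)\ge p_t(b)$. Uniform choices treat $a$ and $b$ equally. So condition on not exploring, on $m_t=m\ge1$, and on the counts of all other actions.

The difference $q_a-q_b$ changes sign when $Z_a$ and $Z_b$ are exchanged, and it is nonnegative when $Z_a\ge Z_b$. For $i>j$,

$$
\Pr(Z_a=i,Z_b=j)\ge\Pr(Z_a=j,Z_b=i),
$$

because $U_a(1-U_b)\ge U_b(1-U_a)$. Summing over pairs $i>j$ proves the claim.

It follows that $p_t$ is itself a mixture of the $e_k$. Since $p_1=e_n$, the second inequality in (7) bounds the shortfall by $d_0(P)$. Part (i) gives equality. ■

**Corollary 1** *A consistent process with zero shortfall on $P$ exists if and only if $P$ is positively correlated. A consistent process with zero setback on $P$ exists if and only if $P$ is complete.*

**Proof.** The first statement holds because $d_0(P)=0$ is the definition of positive correlation.

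Suppose $i,j\in P$ are incomparable. Let $S=\{l:l\ge i\}$, $T=\{l:l\ge j\}$ and $T'=S\cup T$. Then

$$
d(P)\ge\frac{|S|}{|S\cup T|}-\frac{|S\cap T|}{|T|}=\frac{|S\setminus T|\,|T\setminus S|}{|T|\,|S\cup T|}>0 .
$$

If $P$ is complete, the process of Proposition 4(ii) below is consistent and improves after every history, so its setback is zero. ■

Proposition 3 concerns expectations taken before learning begins. Oyarzun and Sarin (2005) also suggest requiring risk properties at every state of learning. For that requirement we can treat arbitrary sets of environments.

At a history $h$, a process induces the learning rule $L_{(a,x)}=\sigma(h,a,x)$, with current behavior $\sigma(h)$.

**Definition 4** *The* domain *of a process is the set of environments in which its rule improves at every history. Given concave functions $u_{ab}=u_{ba}$ for $a\neq b$, let $\mathcal D(u)$ be the set of environments in which every pair $F_a,F_b$ is either comparable or satisfies $\int u_{ab}\,dF_a=\int u_{ab}\,dF_b$.*

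**Proposition 4** *(i) If a consistent process is super risk averse at every history, then its domain is contained in $\mathcal D(u)$ for some concave, non-affine functions $u_{ab}$.*

*(ii) If all $u_{ab}$ are continuous and strictly concave, then $\mathcal D(u)$ is the domain of a consistent process, and no consistent process has a strictly larger domain.*

**Proof.** (i) By Proposition 1, at every history the rule is balanced and the $g_{ab}$ are concave. Let $\hat g_{ab}$ be $g_{ab}$ minus the affine function that agrees with it at $0$ and $1$, and put $k_{ab}=\hat g_{ab}(1/2)$. Concavity gives $0\le\hat g_{ab}\le2k_{ab}$. Balance gives $\sum_{b\neq a}k_{ab}=\sum_{b\neq a}k_{ba}$. Since means are equal, we may replace $g$ by $\hat g$ in (2).

Fix $a\ne b$, and let $r$ be the sum of $k_{cc'}$ over the ordered pairs of distinct actions other than $(a,b)$ and $(b,a)$. We claim that for every $M>0$ there is a history at which

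$$
k_{ab}>Mr. \tag{8}
$$

Suppose instead that $k_{ab}\le Mr$ at all histories. Consider the completely ordered environment

$$
F_c=\theta_c\delta_{1/2}+\tfrac12(1-\theta_c)(\delta_0+\delta_1).
$$

Here $\theta_a=1$, $\theta_b=1-\eta$ with $0<\eta\le1/4$, and the other $\theta_c$ are distinct multiples of $1/(2n)$ in $[0,1/2]$. By (2), $f(c)=\sum_{c'\ne c}k_{c'c}(\theta_c-\theta_{c'})$. Using balance,

$$
\sum_cf(c)\theta_c=\frac12\sum_{c\ne c'}k_{c'c}(\theta_c-\theta_{c'})^2\ge\frac r{8n^2}.
$$

The left side is the expected increment of $\sum_c\sigma_c\theta_c$, which lies in $[0,1]$. Hence the expected sum of $r$ over all periods is at most $8n^2$.

On the other hand, $f(b)\ge-\eta k_{ab}\ge-\eta Mr$. So $p_t(b)\ge p_1(b)-8n^2M\eta$ for all $t$. For small $\eta$ this contradicts consistency, since $A^*=\{a\}$. The claim follows.

Take histories satisfying (8) for $M=1,2,\dots$. The functions $\hat g_{ab}/k_{ab}$ are concave and take values in $[0,2]$. They vanish at $0$ and $1$ and equal $1$ at $1/2$. They are equi-Lipschitz on compact subsets of $(0,1)$, so a subsequence converges pointwise on $[0,1]$. The limit is concave and not affine, and we take it as $u_{ab}=u_{ba}$.

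Now let $F$ be any environment, and put $\Delta=\int u_{ab}\,d(F_a-F_b)$. In (2), the terms belonging to pairs other than $\{a,b\}$ have total absolute value at most $2r$. Along the subsequence, dominated convergence and $\sum_cf(c)=0$ therefore give

$$
\frac{f(b)}{k_{ab}}\to-\Delta,\qquad\frac{f(c)}{k_{ab}}\to0\quad(c\ne a,b),\qquad\frac{f(a)}{k_{ab}}\to\Delta .
$$

If $F$ is in the domain, then $\Delta(W_a-W_b)\ge0$ for every concave $w$. So either $\Delta=0$, or $F_a$ and $F_b$ are comparable. Applying this argument once to each unordered pair proves (i).

(ii) By a positive affine change we may assume that each $u_{ab}$ takes values in $[0,1]$. Start from uniform behavior, and in period $t$ use

$$
L_{(a,x)}(b)=\sigma_b\left(1-\frac{u_{ab}(x)}{2t}\right)\quad(b\ne a), \tag{9}
$$

assigning the remaining probability to $a$. The Appendix shows that this process is consistent. It has $g_{ab}=g_{ba}=\sigma_a\sigma_bu_{ab}/(2t)$, so

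$$
\sum_af(a)W_a=\frac1{2t}\sum_{\{a,b\}}\sigma_a\sigma_b\,(W_a-W_b)\int u_{ab}\,d(F_a-F_b).
$$

Every term is nonnegative when $F\in\mathcal D(u)$. The domain therefore contains $\mathcal D(u)$.

It remains to show that any consistent process whose domain contains $\mathcal D(u)$ has domain exactly $\mathcal D(u)$. Such a process is super risk averse at every history. By (i), its domain lies in some $\mathcal D(u')$ with non-affine $u'_{ab}$.

Let $\mathcal M$ be the space of finite signed measures with zero mass and zero mean. Take $\rho\in\mathcal M$ with $\rho\ne0$ and $\int u_{ab}\,d\rho=0$. Its normalized positive and negative parts are distinct distributions $F_a,F_b$ with a common mean $\pi$. They are incomparable, because $u_{ab}$ is strictly concave. Give all other actions $\delta_\pi$. This environment lies in $\mathcal D(u)\subseteq\mathcal D(u')$, so $\int u'_{ab}\,d\rho=0$.

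Thus, as linear functionals on $\mathcal M$, $u'_{ab}$ vanishes on the kernel of $u_{ab}$ and is a multiple of it. The multiple is nonzero because $u'_{ab}$ is not affine. Hence $\mathcal D(u')=\mathcal D(u)$. ■

## 5 Examples

**Example 1** *A safest action.* Let $P$ have a greatest element and $n-1$ mutually incomparable elements. Then $\mathcal E(P)$ consists of all environments with $A^*\ne\emptyset$. These are the environments in which monotonic risk aversion has content.

The nonempty upper sets are the sets containing the greatest element. Given $T\subseteq T'$ with $|T|=m$, the expression defining $d(P)$ is largest when $S$ consists of the greatest element and $T'\setminus T$. Its value is then $1-(m-1)/|T'|-1/m$, which is largest at $T'=P$. Hence

$$
d(P)=d_0(P)=\max_{1\le m\le n}\frac{(m-1)(n-m)}{mn}.
$$

This equals $1/6$ when $n=3$. It equals $(1-1/\sqrt n)^2$ when $n$ is a square, which gives $0.81$ for $n=100$. All risk averters agree on the best action in these environments, yet no consistent learner can protect all of them along the way.

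**Example 2** *Insurance.* An agent faces $k\ge2$ independent risks $\xi_1,\dots,\xi_k$, each with mean zero and $|\xi_j|\le1/(2k)$. An action is a set $I$ of risks to insure at a fair premium, and it pays $\frac12+\sum_{j\notin I}\xi_j$. This environment belongs to $\mathcal E(Q_k)$, where $Q_k$ is the distributive lattice of subsets of $\{1,\dots,k\}$. Rule (4) improves throughout $\mathcal E(Q_k)$, and $d_0(Q_k)=0$.

Setbacks behave very differently. Checking the upper sets of $Q_2$ gives $d(Q_2)=\frac23-\frac12=\frac16$. For larger $k$, let $j=\lfloor k/3\rfloor$ and $z=2^{-j}$. Let $S$ be the actions insuring $j$ given risks, let $T$ be those insuring $2j$ other given risks, and put $T'=S\cup T$. Then

$$
d(Q_k)\ge\frac z{z+z^2}-z\ge1-2^{1-\lfloor k/3\rfloor}.
$$

So on $\mathcal E(Q_k)$ a consistent learner can keep every risk averter at or above her initial expected utility, while the unavoidable setback approaches the whole utility gap as $k$ grows. The environments that force the setback follow the order $Q_k$, but need not arise from independent risks.

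**Example 3** *The Roth–Erev and square-root Cross rules.* The Roth and Erev (1995) rule and the square-root Cross rule of Oyarzun and Sarin (2005) both have $g_{ab}=\sigma_a\sigma_bu$ with $u$ strictly concave. For such rules

$$
g_{S,T}=\big(\sigma(S\cap T)-\sigma(S)\sigma(T)\big)u.
$$

By Lemma 1, improvement throughout $\mathcal E(Q_2)$ requires $\sigma_a\sigma_b\ge\sigma_c\sigma_{c'}$ for every labeling $a,b,c,c'$ of the four actions. This holds only when $\sigma$ is uniform. Rule (4), in contrast, improves on $\mathcal E(Q_2)$ at every strictly positive $\sigma$.

**Example 4** *Undominated actions.* Remark 2 of Oyarzun and Sarin (2005) proposes another extension beyond complete orders. It asserts that a monotonically risk averse rule with $g_{ab}=g_{ba}$ is never expected to take probability away from the set of undominated actions. This assertion fails with three actions.

Let $\sigma$ be uniform and let $g_{ab}(x)=\sigma_a\sigma_b(2x-x^2)$ for every pair. With equal means, an action is expected to gain probability exactly when its variance is below the average. Consider the following distributions, each with mean $1/2$.

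| Action | Support | Variance |
|---|---|---|
| $a$ | $\{0.24,\,0.76\}$ | $0.0676$ |
| $b$ | $\{0.25,\,0.75\}$ | $0.0625$ |
| $c$ | $\{0,\,0.7\}$ | $0.1$ |

Action $b$ dominates $a$, and $b$ is undominated because it has the least variance. Action $c$ is undominated because its largest payoff is the smallest of the three. The average variance is $0.0767$, so $f(a)>0$ and the undominated set $\{b,c\}$ loses probability.

## 6 Conclusion

Whether a complete ranking is needed depends on what is asked of the learner. For one period of improvement it can be replaced by any positively correlated order, and by no other. The same orders allow a consistent learner never to fall below its starting point. For improvement in every period together with consistency, no incomplete order is possible, and $d(P)$ is the exact infimum of the worst-case loss.

Our losses are relative to the evaluator's utility gap. The gap in the lower bound environments depends on the learner and may be small, so we make no claim about absolute losses. We also leave open whether the infimum $d(P)$ is always attained, and whether there are maximal domains other than those in Proposition 4(ii).

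## APPENDIX

We show that the process (9) is consistent. Convergence results for reinforcement with decreasing steps are known; see Lamberton, Pagès and Tarrès (2004) and Oyarzun and Ruf (2014). We give a direct argument for this process.

Fix a completely ordered environment with $A^*\ne A$. Let $y_t$ be the probability that behavior in period $t$ assigns to $A^*$, and let $E_t$ denote expectation given the history before period $t$. Strict concavity gives a constant $\kappa>0$ with $\int u_{ab}\,d(F_a-F_b)\ge2\kappa$ for all $a\in A^*$ and $b\notin A^*$. By (2),

$$
E_t[y_{t+1}-y_t]\ge\frac\kappa t\,y_t(1-y_t).
$$

In particular, $E[1-y_t]$ is nonincreasing.

If an action in $A^*$ is chosen, then $0\le y_{t+1}-y_t\le(1-y_t)/(2t)$. Otherwise $-y_t/(2t)\le y_{t+1}-y_t\le0$. It follows that

$$
E_t\left[(y_{t+1}-y_t)^2\right]\le\frac{y_t}{4t^2},\qquad y_t\ge y_1\prod_{s<t}\left(1-\frac1{2s}\right)\ge\frac C{\sqrt t}
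$$

for some constant $C>0$.

Apply the inequality $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, with $z=(y_{t+1}-y_t)/y_t$. This gives

$$
E_t[\log y_{t+1}-\log y_t]\ge\frac{\kappa(1-y_t)}t-\frac1{4Ct^{3/2}}.
$$

Since $\log y_t\le0$, taking expectations and summing yields $\sum_tE[1-y_t]/t<\infty$. A nonnegative, nonincreasing sequence with this property tends to zero. Hence $p_t(A^*)=E[y_t]\to1$. ■
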